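# Robust Projections in Every Market: Compactness up to a Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Föllmer and Gundel showed that the robust $f$-divergence can be minimized over the (extended) martingale measures of any arbitrage-free market, provided that the set $\mathcal Q$ of models is weakly compact. We ask how far this assumption can be relaxed on a given filtered space. Let $\mathcal Q$ be convex, closed, and equivalent to the reference measure, and let $f$ be strictly convex on $(0,\infty)$ with $f(x)/x\to\infty$ or $f(x)/x\to0$. It suffices that $\mathcal Q$ is weakly compact up to some stopping time and imposes no restriction afterwards. We prove that this condition is also necessary in two settings. The first is finite discrete time, where we assume $f(0)<\infty$ in the superlinear case. The second is that of a time-consistent set $\mathcal Q$ on a continuous filtration. In both settings, whenever the condition fails we construct a market with one bounded asset in which no robust projection exists. A Brownian example shows that time consistency cannot be omitted from the second result.

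*Key words:* martingale measures, $f$-divergence, model uncertainty, weak compactness, James' theorem, m-stable sets.

*Mathematics Subject Classification:* 60G44, 91G10, 94A17, 46A50.

## 1 Introduction

The duality approach to portfolio choice under model uncertainty replaces a class $\mathcal Q$ of probabilistic models by a single least favorable one. This model is found, together with a pricing measure, by solving

$$\text{minimize } f(P|Q)=E_Q\Big[f\Big(\frac{dP}{dQ}\Big)\Big]\quad\text{over } P\in\mathcal P,\ Q\in\mathcal Q, \tag{1}$$

where $\mathcal P$ is the class of martingale measures and $f$ is conjugate to the utility function. Föllmer and Gundel [7] proved that (1) has a solution if $\mathcal Q$ is weakly compact. The solution lies in $\mathcal P$ if $f(x)/x\to\infty$, and in a class $\bar{\mathcal P}$ of extended martingale measures if $f(x)/x\to0$. Their hypothesis involves only the investor's models, so it applies to all markets at once. Our aim is to describe the classes $\mathcal Q$ for which such a conclusion holds.

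Weak compactness is also assumed by Schied and Wu [13] and by Owari [11], although it excludes contamination neighborhoods and many classes defined by moment constraints. Backhoff and Fontbona [2] obtain duality and optimal strategies without it. In complete markets they obtain a worst-case model from the reflexivity of an Orlicz space, and they show that this method is typically unavailable in incomplete markets. For relative entropy, Ram, Larsson, Ruf and Ramdas [12] prove that any two convex sets have a minimizing pair in their finitely additive closures, and they give an example in which no such pair is countably additive. These results do not decide whether a given non-compact class admits a solution of (1) in every market.

There is one simple way to go beyond weak compactness: after some stopping time the investor may regard every continuation as possible. In Section 2 we check that the theorems of [7] extend to such classes. Our main results say that in two basic settings no other extension is possible.

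In Section 3 we consider an arbitrary filtration with finitely many dates. If $\mathcal Q$ is not of the form just described, Theorem 3.1 provides a bounded arbitrage-free asset whose martingale measures come arbitrarily close to $\mathcal Q$ without meeting it. This single market has no robust projection for any of the divergences associated with exponential, logarithmic or power utility. We also determine exactly when the no-trade criterion going back to Dow and Werlang [6] holds in every bounded market. See Azevedo et al. [1] for a version of that criterion in continuous time.

For one period, the required asset can be obtained from the one-sided version of James' theorem [8] due to Cascales, Orihuela and Pérez [3]. For several periods, a linear functional which does not attain its supremum is not enough. The martingale condition and the absence of arbitrage must both hold conditionally at every date. The conditional James theorem of Orihuela and Zapata [10] concerns sets which are stable under conditional pasting, and we do not assume such stability. Our substitute is Lemma 3.2. It combines an inductive choice of scales, as in James' proof, with the choice of a minimal random bound on the conditional drift.

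In Section 4 we prove the converse for time-consistent classes on a continuous filtration (Theorem 4.1), and we show that it fails without time consistency. Two cases are not settled here: general classes in continuous time, and superlinear $f$ with $f(0)=\infty$ in discrete time with more than one period.

## 2 Compactness up to a Stopping Time

Let $(\Omega,\mathcal F,R)$ carry a filtration indexed by $\{0,\dots,T\}$, or by $[0,T]$ with the usual conditions. We assume that $\mathcal F_0$ is trivial and $\mathcal F_T=\mathcal F$. Let $\mathcal M$ be the set of probability measures $Q\ll R$, and write $z^Q$ for the density process of $Q$.

**Assumption 2.1.** The set $\mathcal Q\subseteq\mathcal M$ is convex and closed in variation, and $\mathcal Q_e:=\{Q\in\mathcal Q:Q\approx R\}$ is not empty.

This assumption is in force throughout. By the Halmos–Savage theorem, its last part amounts to Assumption 3.1 of [7].

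A *market* is a locally bounded $d$-dimensional semimartingale $X$ which has an equivalent local martingale measure. We denote by $\mathcal P(X)$ the set of its local martingale measures in $\mathcal M$, and we identify them with their density processes. As in [7, Remark 4.3], we identify the class $\bar{\mathcal P}(X)$ of extended martingale measures with the supermartingales of Kramkov and Schachermayer [9]. These are the processes $Z\ge0$ with $Z_0=1$ such that $ZV$ is an $R$-supermartingale for every non-negative value process $V$. The markets we construct are bounded, so they can be made positive by adding a constant.

Let $f:(0,\infty)\to\mathbb R$ be strictly convex. Put $f(0):=f(0+)$ and $f'(\infty):=\lim_{x\to\infty}f(x)/x$. We always assume that $f'(\infty)\in\{0,\infty\}$, and we set

$$\mathcal P_f(X):=\mathcal P(X)\ \text{ if } f'(\infty)=\infty,\qquad \mathcal P_f(X):=\bar{\mathcal P}(X)\ \text{ if } f'(\infty)=0 .$$

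Define $f(x,y):=yf(x/y)$ for $y>0$, $f(x,0):=xf'(\infty)$ for $x>0$, and $f(0,0):=0$. This function is convex, lower semicontinuous and positively homogeneous. If $f'(\infty)=0$, it is non-increasing in $x$.

A *pair* for $X$ is an element $(Z,Q)$ of $\mathcal P_f(X)\times\mathcal Q$. Its divergence is $f(Z|Q):=E_R[f(Z_T,z^Q_T)]$. A *robust $f$-projection* is a minimizer of $Z\mapsto\inf_{Q\in\mathcal Q}f(Z|Q)$ over $\mathcal P_f(X)$. Every minimizing pair yields a robust $f$-projection.

Theorems 2.6 and 4.5 of [7] state that every market has a minimizing pair if $\mathcal Q$ is weakly compact in $L^1(R)$. The regularity assumption on the filtration in [7, Section 4] serves only to represent $Z$ as a measure.

**Definition 2.2.** The class $\mathcal Q$ is *saturated* at a stopping time $\tau\le T$ if it contains every measure in $\mathcal M$ which agrees on $\mathcal F_\tau$ with some member of $\mathcal Q$. It satisfies *Condition* (C) if it is saturated at some $\tau$ for which $\{z^Q_\tau:Q\in\mathcal Q\}$ is uniformly integrable.

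The case $\tau=T$ is weak compactness, and the case $\tau=0$ is $\mathcal Q=\mathcal M$.

**Proposition 2.3.** *Under Condition* (C), *every market has a minimizing pair.*

*Proof.* Let $\mathcal K$ consist of the members of $\mathcal Q$ with $\mathcal F_\tau$-measurable density. This set is convex and weakly compact, and by saturation it contains $z^Q_\tau\cdot R$ for each $Q\in\mathcal Q$. By [7] there is a minimizing pair $(Z,Q)$ for $\mathcal K$ and the stopped market $X^\tau$.

Take an equivalent $P\in\mathcal P(X)$ and put $L_t:=z^P_t/z^P_{t\wedge\tau}$. By saturation, $(Z^\tau L,\,L_T\cdot Q)$ is a pair for $X$. Its divergence is $E_R[f(Z_\tau,z^Q_\tau)]$, which is at most $f(Z|Q)$ by Jensen's inequality. Conversely, stopping any pair for $X$ at $\tau$ gives a pair for $X^\tau$ and $\mathcal K$, and this does not increase the divergence. ∎

## 3 Finitely Many Trading Dates

In this section the time set is $\{0,\dots,T\}$.

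**Theorem 3.1.** *If $\mathcal Q$ violates Condition* (C), *there is a bounded one-dimensional market $X$ with the following properties:*

(a) $\mathcal P(X)\cap\mathcal Q=\emptyset$.

(b) *For each $\varepsilon>0$ there are $P,P'\in\mathcal P(X)$ and $Q,Q'\in\mathcal Q$ with $P\le(1+\varepsilon)Q$ and $P'\ge(1-\varepsilon)Q'$.*

*In this market there is no robust $f$-projection for any $f$ such that $f'(\infty)=0$, or $f'(\infty)=\infty$ and $f(0)<\infty$.*

The proof has three parts. We first prove a non-attainment lemma for conditional drifts. We then build it into an arbitrage-free market. Finally we show that, if no market satisfies (a) and (b), then $\mathcal Q$ must allow every continuation wherever uniform integrability first breaks down.

Let $\mathcal Q^*$ be the weak\* closure of $\mathcal Q$ in $L^\infty(R)^*$. It is convex and compact. For Lemmas 3.2–3.5 we fix a date $t\ge1$, an $\mathcal F_t$-measurable random variable $N$ with values in $\mathbb N_0$, and a set $G\in\mathcal F_{t-1}$ such that

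$$\{1_G\,z^Q_{t-1}:Q\in\mathcal Q\}\ \text{ is uniformly integrable.} \tag{2}$$

For $m\in\mathcal Q^*$ and $\varphi\in L^\infty$, the functional $\xi\mapsto m(\xi\varphi1_G)$ on $L^\infty(\mathcal F_{t-1})$ is countably additive by (2). We denote its density by $m[\varphi]\in L^1(\mathcal F_{t-1},R)$. The map $m\mapsto m[\varphi]$ is continuous for the weak topology of $L^1$. The mass which escapes at date $t$ has the density

$$e_m:=\inf_k m[1_{\{N\ge k\}}].$$

**Lemma 3.2.** *Let $\mathcal C\subseteq\mathcal Q^*$ be compact, $g\in L^\infty$, $\beta,\gamma>0$ and $k_0\in\mathbb N$. Suppose that $\|m[g]\|_1\ge\gamma$ for all $m\in\mathcal C$, and that $|m[g]|\le\beta e_m$ for some $m\in\mathcal C$. Then there are $r\in L^\infty(\mathcal F_{t-1})$ and a function $b:\mathbb N_0\to[0,1]$, vanishing up to $k_0$, such that*

$$m[g-r\,b(N)]=0$$

*holds for some $m\in\mathcal C$ but for no $m\in\mathcal C\cap\mathcal Q$. Moreover, $r$ vanishes on every set in $\mathcal F_{t-1}$ on which $g$ vanishes.*

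*Proof.* We construct integers $k_0<k_1<\dots$ and functions $\beta=\lambda_{-1}\ge\lambda_0\ge\lambda_1\ge\dots\ge0$ in $L^\infty(\mathcal F_{t-1})$. Given $k_0,\dots,k_n$, put $b_n:=\sum_{j=1}^n2^{-j}1_{\{N\ge k_j\}}$ and

$$\Lambda_n^k(m):=m[b_n+2^{-n}1_{\{N\ge k\}}],\qquad \Lambda_n(m):=\inf_k\Lambda_n^k(m)=m[b_n]+2^{-n}e_m .$$

Call $\lambda\in L^\infty_+(\mathcal F_{t-1})$ *$n$-feasible* if the set

$$\mathcal C_n(\lambda):=\{m\in\mathcal C:|m[g]|\le\lambda\Lambda_n(m)\}$$

is not empty. This set is compact, because each condition $|m[g]|\le\lambda\Lambda_n^k(m)$ is closed. Hence a decreasing limit of $n$-feasible functions is $n$-feasible.

The function $\lambda_{n-1}$ is $n$-feasible: for $n=0$ this is our hypothesis, and for $n\ge1$ it follows from $\Lambda_{n-1}\le\Lambda_n$. The essential infimum of a chain is the limit of a decreasing sequence from that chain. Zorn's lemma therefore gives a minimal $n$-feasible function $\lambda_n\le\lambda_{n-1}$. Minimality implies

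$$|m[g]|=\lambda_n\Lambda_n(m)\quad\text{for all } m\in\mathcal C_n(\lambda_n), \tag{3}$$

since $|m[g]|/\Lambda_n(m)$, with $0/0:=0$, is $n$-feasible and at most $\lambda_n$.

Put $\varepsilon_n:=\gamma\,2^{-2n-3}$, and consider the set of all $m\in\mathcal C$ such that

$$|m[g]|\le\lambda_n\Lambda_n^k(m)\quad\text{and}\quad E_R\big[\lambda_n\Lambda_n^k(m)-|m[g]|\big]\ge\varepsilon_n. \tag{4}$$

It is compact, since $\|m[g]\|_1$ is lower semicontinuous in $m$. These sets decrease in $k$, and their intersection is empty by (3). Choose $k_{n+1}>k_n$ such that (4) has no solution for $k=k_{n+1}$. This completes the induction.

Let $b(N):=\lim_nb_n$ and $\lambda:=\lim_n\lambda_n$. Since $\Lambda_n(m)\le m[b(N)]$, the decreasing compact sets $\{m\in\mathcal C:|m[g]|\le\lambda_nm[b(N)]\}$ are not empty. Take $m^*$ in their intersection and put $r:=m^*[g]/m^*[b(N)]$. Then $|r|\le\lambda$ and $m^*[g-rb(N)]=0$, and $r$ has the stated vanishing property.

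Suppose that $Q\in\mathcal C\cap\mathcal Q$ solves the same equation. With $I_n:=\{k_{n+1}\le N<k_{n+2}\}$ we have

$$|Q[g]|\le\lambda\,Q[b(N)]\le\lambda_n\Lambda_n^{k_{n+1}}(Q)-2^{-n-1}\lambda_nQ[1_{I_n}].$$

The choice of $k_{n+1}$ gives $E_R[\lambda\,Q[1_{I_n}]]\le2^{n+1}\varepsilon_n=\gamma2^{-n-2}$. Since $Q$ is countably additive, we may sum over $n\ge0$ and obtain

$$\gamma\le\|Q[g]\|_1\le E_R\big[\lambda\,Q[1_{\{N\ge k_1\}}]\big]\le\gamma/2,$$

a contradiction. ∎

The next lemma turns a finitely additive martingale measure in $\mathcal Q^*$ into the estimates (b).

**Lemma 3.3.** *Let $X$ be bounded and adapted, with increments $Y_s:=X_s-X_{s-1}$. Suppose that there are $\eta>0$, sets $S_s\in\mathcal F_{s-1}$ and $m\in\mathcal Q^*$ such that, for $s=1,\dots,T$:*

(i) *$Y_s=0$ off $S_s$, and on $S_s$ both $\{Y_s\ge\eta\}$ and $\{Y_s\le-\eta\}$ have positive conditional probability given $\mathcal F_{s-1}$;*

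(ii) *$|Y_s|\ge\eta$ on $S_s$, except possibly on $G$ when $s=t$;*

(iii) *$m(\xi Y_s)=0$ for all $\xi\in L^\infty(\mathcal F_{s-1})$.*

*Then $X$ is a market and satisfies* (b).

*Proof.* Fix $Q^e\in\mathcal Q_e$. By (i) there is no arbitrage. The Dalang–Morton–Willinger theorem [4] gives an equivalent martingale measure $P^e\le CQ^e$ for some constant $C$.

For a finite measure $\mu\ll R$ let $d_s(\mu):=E_R[Y_s\,d\mu/dR\,|\,\mathcal F_{s-1}]$. By (iii), zero is in the weak closure of the convex set $\{(d_s(Q))_s:Q\in\mathcal Q\}$. Hence there are $Q_n\in\mathcal Q$ with $\|d_s(Q_n)\|_1\to0$ for all $s$.

Starting from $\mu_n=Q_n$, we remove the drifts in the order $s=T,\dots,1$. At step $s$ we only multiply $\mu_n$ by an $\mathcal F_s$-measurable factor or add an $\mathcal F_s$-measurable multiple of $P^e$, so the later drifts remain zero. Each change will tend to zero in variation, so the earlier drifts still tend to zero. Write $d=d_s(\mu_n)$ for the current drift, and note that $d=0$ off $S_s$.

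For the second inequality in (b), cancel $d$ by adding an $\mathcal F_{s-1}$-measurable multiple of the restriction of $P^e$ to $\{Y_s\operatorname{sign}d\le-\eta\}$. This is possible by (i), and the added mass is at most $\|d\|_1/\eta$. We end with measures $\mu_n\ge Q_n$ without drift whose total mass tends to one. It remains to normalize them.

For the first inequality, cancel $d$ by reducing $\mu_n$ proportionally on $\{Y_sd>0\}$. Where the bound in (ii) applies, this removes mass at most $\|d\|_1/\eta$. On $G$ at step $s=t$ we proceed differently. Let

$$a:=E_R[Y_t^+z^{P^e}_T|\mathcal F_{t-1}]=E_R[Y_t^-z^{P^e}_T|\mathcal F_{t-1}],$$

which is positive on $S_t$. Put $\alpha_n:=\|d\|_1^{1/2}$ and $G_n:=G\cap\{|d|>\alpha_na\}$, so that $R(G_n)\to0$. Delete $\mu_n$ on $G_n$. At this stage $\mu_n\le Q_n$, so the deleted mass tends to zero by (2). On $G\setminus G_n$ add the measure $(|d|/a)1_{\{Y_td<0\}}\cdot P^e\le\alpha_nP^e$.

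We end with measures $\mu_n\le Q_n+C\alpha_nQ^e$ without drift whose total mass tends to one. Normalizing both sides proves the claim. ∎

Now let $A\subseteq G$ belong to $\mathcal F_{t-1}$, and let $P^*\approx R$ be a probability measure with expectation $E^*$. Call $\varphi\in L^\infty(\mathcal F_s)$ *centered at $s$* if $E^*[\varphi|\mathcal F_{s-1}]=0$ and if, in the case $s=t$, it vanishes on $A$.

**Lemma 3.4.** *Suppose that for every $\eta>0$ there are $m\in\mathcal Q^*$ with $e_m>0$ on $A$, and sets $L_s\in\mathcal F_{s-1}$ with $P^*(L_s)>1-\eta$ for $s=1,\dots,T$, such that*

$$|m(\xi\varphi)|\le\eta\,m(|\xi|) \tag{5}$$

*whenever $\xi\in L^\infty(\mathcal F_{s-1})$ vanishes off $L_s$ and $\varphi$ is centered at $s$ with $|\varphi|\le1$. If $P^*\notin\mathcal Q$, then some bounded one-dimensional market satisfies* (a) *and* (b).

*Proof.* By separation there are $0\le h\le1$ and $\gamma>0$ with $E^*[h]=\sup_{Q\in\mathcal Q}E_Q[h]+2\gamma$. Put $\delta:=\gamma/(30T)\le1/60$ and $V_s:=E^*[h|\mathcal F_s]$. We modify the increments of $V$ so that the non-zero ones stay away from zero.

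*Step 1: Good sets.* By exhaustion, there is a largest set $B_s\in\mathcal F_{s-1}$ on which $0<P^*(C_s|\mathcal F_{s-1})<1$ for some $C_s\in\mathcal F_s$. Off $B_s$, every bounded $\mathcal F_s$-measurable variable equals its conditional expectation given $\mathcal F_{s-1}$.

On the part of $B_s$ where $E^*[|V_s-V_{s-1}|\,|\mathcal F_{s-1}]=0$, put $U_s:=\delta(1_{C_s}-P^*(C_s|\mathcal F_{s-1}))$. Elsewhere put $U_s:=V_s-V_{s-1}$. Then $|U_s|\le1$, $U_s\le V_s-V_{s-1}+\delta$, and

$$a_s:=E^*[U_s^+|\mathcal F_{s-1}]=E^*[U_s^-|\mathcal F_{s-1}]>0\quad\text{on }B_s.$$

Off $B_s$ we set $a_s:=1$.

Given $\eta$, take $m$ and $L_s$ as in the hypothesis, and let $L_{T+1}:=\Omega$. The purely finitely additive part of $m$ on $\mathcal F_{s-1}$ is carried by sets of arbitrarily small probability; see Yosida and Hewitt [14]. We can therefore shrink the sets $L_s$, keeping $P^*(L_s)>1-4\eta$, so that for suitable constants $\beta$ and $k_0$:

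- $m$ is countably additive on the $\mathcal F_{s-1}$-measurable subsets of $L_s$, for $s\le T$;
- $2m[1]\le\beta e_m$ on $A\cap L_t$;
- $N\le k_0$ on $L_{t+1}$.

Define $H_{T+1}:=L_{T+1}$ and, backwards,

$$H_s:=L_s\cap\{\eta\le\delta a_s\}\cap\{P^*(H_{s+1}^c|\mathcal F_{s-1})\le\delta a_s\}\in\mathcal F_{s-1}.$$

The variables $a_s$ are positive and do not depend on $\eta$. Backward induction shows that $P^*(H_s)\to1$ as $\eta\downarrow0$. Since $\mathcal F_0$ is trivial, we can fix $\eta$ such that $H_1=\Omega$. Note that $\eta\le\delta$ and $H_s\setminus B_s\subseteq H_{s+1}$.

*Step 2: Increments.* Let $S_s:=B_s\cap H_1\cap\dots\cap H_s$. Put $\psi_s:=0$ off $S_s$, and on $S_s$ put

$$\psi_s:=\begin{cases}U_s+\eta&\text{on }H_{s+1}\cap\{U_s>0\},\\ U_s-\eta&\text{on }H_{s+1}\cap\{U_s\le0\},\\ -1&\text{on }H_{s+1}^c.\end{cases}$$

On $S_s$ we have $\eta\le|\psi_s|\le2$ and $|E^*[\psi_s^\pm|\mathcal F_{s-1}]-a_s|\le3\delta a_s$. Moreover, $E^*[U_s^\pm1_{H_{s+1}}|\mathcal F_{s-1}]\ge(1-\delta)a_s$ there. Thus both signs of $\psi_s$ occur within $H_{s+1}$ with positive conditional probability.

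Let $S'_s:=S_s$ for $s\ne t$ and $S'_t:=S_t\setminus A$. By the Radon–Nikodym theorem there are $\mathcal F_{s-1}$-measurable $c_s^\pm$ such that $m(\xi\psi_s^\pm)=m(\xi c_s^\pm)$ for all $\xi\in L^\infty(\mathcal F_{s-1})$ vanishing off $S'_s$. By (5) we may choose them within $2\eta$ of $E^*[\psi_s^\pm|\mathcal F_{s-1}]$, so that $|c_s^\pm-a_s|\le5\delta a_s$ on $S'_s$. Define

$$g_s:=\frac{c_s^-}{c_s^+}\,\psi_s^+-\psi_s^-\ \text{ on }S'_s,\qquad g_s:=\psi_s\ \text{ elsewhere}.$$

The ratio $c_s^-/c_s^+$ lies in $[1/2,1+14\delta]$. Hence $|g_s|\ge\eta/2$ on $S_s$, and

$$g_s\le V_s-V_{s-1}+30\delta\quad\text{on }H_1\cap\dots\cap H_{s+1}.$$

If $H_{s+1}$ is the first of these sets not containing $\omega$, then $\omega\in S_s$, $g_s(\omega)=-1$, and all later increments vanish. Since $V_{s-1}-1\le0\le h$, we obtain in all cases

$$\sum_sg_s\le h-V_0+\gamma. \tag{6}$$

*Step 3: The market.* Let $\mathcal C$ be the compact set of all $m'\in\mathcal Q^*$ such that $m'(\xi g_s)=0$ for all $s$ and all $\xi\in L^\infty(\mathcal F_{s-1})$ vanishing off $S'_s$. Put $g:=g_t1_A$. Then $m\in\mathcal C$ and $|m[g]|\le\beta e_m$. By (6), every $m'\in\mathcal C$ satisfies $m'(g)=m'(\sum_sg_s)\le-\gamma$, hence $\|m'[g]\|_1\ge\gamma$.

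Take $r$ and $b$ from Lemma 3.2, and let $X$ have the increments $Y_t:=g_t-rb(N)$ and $Y_s:=g_s$ for $s\ne t$. The correction $rb(N)$ vanishes off $A\cap S_t$ and on $H_{t+1}$. Thus Lemma 3.3 applies, with $\eta/2$ and with the solution provided by Lemma 3.2, and it gives (b). A measure $Q\in\mathcal P(X)\cap\mathcal Q$ would belong to $\mathcal C$ and satisfy $Q[g-rb(N)]=0$. Lemma 3.2 excludes this, and so (a) holds. ∎

Call $A\in\mathcal F_{t-1}$ *free at $t-1$* if $\mathcal Q$ contains every $Q'\in\mathcal M$ which agrees with some $Q\in\mathcal Q$ both on $\mathcal F_{t-1}$ and on all subsets of $A^c$. Subsets in $\mathcal F_{t-1}$ of free sets are free. So are countable unions, by successive modification and the closedness of $\mathcal Q$.

**Lemma 3.5.** *Suppose that no bounded one-dimensional market satisfies* (a) *and* (b). *Then $A:=\{e_{m_0}>0\}$ is free at $t-1$ for every $m_0\in\mathcal Q^*$.*

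*Proof.* We first change only the transition at date $t$. We claim that for $Q\in\mathcal Q_e$

$$\rho\cdot Q\in\mathcal Q\quad\text{if }\rho\ge0\text{ is }\mathcal F_t\text{-measurable},\ E_Q[\rho|\mathcal F_{t-1}]=1,\ \rho=1\text{ off }A. \tag{7}$$

By closedness we may assume $\rho>0$. Put $P^*:=\rho\cdot Q$. A variable centered at $s$ also has conditional mean zero under $Q$. By [14] there are sets $L_s$ of probability close to one and a constant $C$ such that $m_0\le CQ$ on the $\mathcal F_{s-1}$-measurable subsets of $L_s$.

For $m:=(1-\varepsilon)Q+\varepsilon m_0$ we have $e_m=\varepsilon e_{m_0}$. The left side of (5) is at most $\varepsilon CE_Q[|\xi|]\le\frac{\varepsilon C}{1-\varepsilon}m(|\xi|)$. For small $\varepsilon$ the hypothesis of Lemma 3.4 is therefore satisfied, and (7) follows.

Now let $Q'$ agree with $Q\in\mathcal Q$ on $\mathcal F_{t-1}$ and off $A$. Mixing both with a member of $\mathcal Q_e$ and using closedness, we may assume that they are equivalent to $R$. By (7) we may also assume that they agree on $\mathcal F_t$.

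Let $P^*$ equal $Q'$ on $\{N<k\}$ and $Q$ on $\{N\ge k\}$. Since $e_{m_0}>0$ on $A$, we have $Q(N\ge j|\mathcal F_{t-1})>0$ on $A$ for all $j$. For $j\ge k$ put

$$\rho_j:=1_{A^c}+1_A\,\frac{1_{\{N\ge j\}}}{Q(N\ge j|\mathcal F_{t-1})}.$$

By (7), $\rho_j\cdot P^*=\rho_j\cdot Q\in\mathcal Q$. Any cluster point $m$ of this sequence has $e_m=z^Q_{t-1}>0$ on $A$, and it makes the left side of (5) vanish. Lemma 3.4 yields $P^*\in\mathcal Q$. Letting $k\to\infty$, we obtain $Q'\in\mathcal Q$. ∎

*Proof of Theorem 3.1.* Suppose that no bounded one-dimensional market satisfies (a) and (b). Put $G^0:=\Omega$. For $t=1,\dots,T$, let $A^{t-1}$ be the largest subset of $G^{t-1}$ which is free at $t-1$, and let $G^t:=G^{t-1}\setminus A^{t-1}$.

We claim that $\{1_{G^t}z^Q_t:Q\in\mathcal Q\}$ is uniformly integrable for each $t$. Otherwise consider the first $t$ for which this fails. Then $t\ge1$, and $G:=G^t$ satisfies (2). There are $\theta>0$, sets $C_j\subseteq G$ in $\mathcal F_t$ and $Q_j\in\mathcal Q$ with $R(C_j)\le2^{-j}$ and $Q_j(C_j)\ge\theta$. Let $N$ be the last $j$ for which $C_j$ occurs, and zero if there is none. A cluster point $m_0$ of $(Q_j)$ satisfies $E_R[e_{m_0}]\ge\theta$. By Lemma 3.5, $G^t$ has a free subset of positive probability, which contradicts the maximality of $A^{t-1}$.

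Let $\tau:=t$ on $A^t$ for $t<T$, and $\tau:=T$ on $G^T$. The densities $z^Q_\tau$ are uniformly integrable by the claim. Modifying a measure successively on $A^0,\dots,A^{T-1}$ shows that $\mathcal Q$ is saturated at $\tau$. Thus (C) holds. This proves the first assertion.

Now let $X$ satisfy (a) and (b). If $f'(\infty)=0$, then $f(P'|Q')\le f(1-\varepsilon)$. If $f(0)<\infty$, convexity gives

$$f(P|Q)\le\frac{\varepsilon f(0)+f(1+\varepsilon)}{1+\varepsilon}.$$

In either case the infimum over all pairs is at most $f(1)$.

Let $c$ be a subgradient of $f$ at $1$, and put $\tilde f(x,y):=f(x,y)-f(1)y-c(x-y)\ge0$. For $Z\in\mathcal P_f(X)$ we have $c(E_R[Z_T]-1)\ge0$, hence

$$f(Z|Q)\ge f(1)+E_R[\tilde f(Z_T,z_T^Q)].$$

By strict convexity, for every $\varepsilon>0$ there is a constant $C$ with $|x-y|\le\varepsilon y+C\tilde f(x,y)$. If $Z$ were a robust $f$-projection, $Z_T$ would therefore be an $L^1$-limit of densities from $\mathcal Q$, and so it would be the density of some $Q\in\mathcal Q$. In particular $Z$ would be a martingale. Since $K\pm X$ are non-negative value processes for large $K$, $ZX$ would be a martingale as well. This contradicts (a). ∎

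For example, if $\Omega$ contains infinitely many disjoint sets of positive probability, the theorem applies to every contamination neighborhood $\{Q\in\mathcal M:Q\ge(1-\varepsilon)R\}$ with $0<\varepsilon<1$, whatever the filtration.

**Corollary 3.6.** *In finite discrete time, Condition* (C) *is equivalent to the following property. In every bounded market, either $\mathcal Q$ contains a martingale measure, or some bounded predictable strategy $\xi$ satisfies*

$$\inf_{Q\in\mathcal Q}E_Q\Big[\sum_s\xi_s\cdot(X_s-X_{s-1})\Big]>0.$$

*Proof.* In the market of Theorem 3.1, (a) excludes the first alternative and (b) excludes the second.

Conversely, assume (C) and $\mathcal P(X)\cap\mathcal Q=\emptyset$. The extension used in Proposition 2.3 shows that $\mathcal K$ contains no martingale measure for $X^\tau$. The drift vectors of $X^\tau$ under the members of $\mathcal K$ thus form a weakly compact convex set which does not contain zero. Strict separation gives the required strategy, which stops trading at $\tau$. ∎

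Thus, in the market of Theorem 3.1, a robust investor with a differentiable, strictly increasing and concave utility function gains nothing from any bounded strategy. Yet each single model in $\mathcal Q$ offers such a strategy which is strictly better than not trading.

The case of one period gives the exact range of [7, Theorem 2.6] for general convex sets. As noted in the introduction, this case can also be derived from [3].

**Corollary 3.7.** *Let $f'(\infty)=\infty$. A robust $f$-projection of $\mathcal Q$ exists on every non-empty closed convex subset of $\mathcal M$ if and only if $\mathcal Q$ is weakly compact or $\mathcal Q=\mathcal M$.*

*Proof.* Sufficiency is [7, Theorem 2.6] in the first case and is trivial in the second. Otherwise apply Theorem 3.1 with $T=1$, and put $Y:=X_1-X_0$. It remains to show that the infimum is $f(1)$ even if $f(0)=\infty$.

Take $Q_n\in\mathcal Q$ with $E_{Q_n}[Y]\to0$, and $Q^e\in\mathcal Q_e$. There are probability measures $P_\pm$ with $\pm E_{P_\pm}[Y]>0$ whose densities with respect to $Q^e$ are bounded away from $0$ and $\infty$. For suitable signs and $\alpha_n\to0$, the measure $(1-\alpha_n)Q_n+\alpha_nP_\pm$ belongs to $\mathcal P(X)$. Its divergence from $(1-\alpha_n)Q_n+\alpha_nQ^e$ is at most $(1-\alpha_n)f(1)+\alpha_nf(P_\pm|Q^e)$, which tends to $f(1)$. ∎

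## 4 Time-Consistent Models in Continuous Time

Now let the time set be $[0,T]$. We assume that the filtration is *continuous*, i.e., all martingales are continuous, as in a Brownian filtration. Then every stopping time is predictable.

The class $\mathcal Q$ is *time-consistent*, or m-stable in the sense of Delbaen [5], if it has the following property: for $Q\in\mathcal Q$, $Q'\in\mathcal Q_e$ and every stopping time $\sigma$, the measure with density $z^Q_\sigma z^{Q'}_T/z^{Q'}_\sigma$ belongs to $\mathcal Q$.

**Theorem 4.1.** *Let the filtration be continuous, and let $\mathcal Q$ be time-consistent and violate Condition* (C). *Then for every $f$ with $f'(\infty)\in\{0,\infty\}$ there is a bounded, continuous, one-dimensional market in which no robust $f$-projection exists.*

We first show that compactness already fails at a time when $\mathcal Q$ still restricts the future. We then use this restriction to attach a cost to all mass which does not escape.

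Replacing $R$ by a member of $\mathcal Q_e$, we may assume that $R\in\mathcal Q$. Since $\mathcal Q$ is closed, we may paste after $\sigma$ with different members of $\mathcal Q_e$ on the sets of a countable $\mathcal F_\sigma$-measurable partition.

We use the following consequence of m-stability; see [5]. For bounded $h$ there is a càdlàg process $\pi(h)$ which is a supermartingale under every $Q\in\mathcal Q_e$ and satisfies

$$\pi_\sigma(h)=\operatorname*{ess\,sup}_{Q\in\mathcal Q_e}E_Q[h|\mathcal F_\sigma]$$

at every stopping time $\sigma$. By pasting, this supremum is attained up to any given $\varepsilon>0$ by a single $Q\in\mathcal Q_e$.

**Lemma 4.2.** *There is a smallest stopping time $\tau$ at which $\mathcal Q$ is saturated.*

*Proof.* The class is saturated at $T$. If it is saturated at $\sigma$ and at $\sigma'$, it is saturated at $\sigma\wedge\sigma'$: modify a measure first on $\{\sigma\le\sigma'\}$ and then on the complement.

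Suppose it is saturated at $\sigma_n\downarrow\sigma$, and let $Q'$ agree with $Q\in\mathcal Q$ on $\mathcal F_\sigma$. As before we may assume $Q,Q'\approx R$. The densities $z^Q_{\sigma_n}z^{Q'}_T/z^{Q'}_{\sigma_n}$ define members of $\mathcal Q$. They converge to $z_T^{Q'}$ almost surely, hence in $L^1$, and so $Q'\in\mathcal Q$. We can therefore take for $\tau$ the essential infimum of all times of saturation. ∎

Since (C) fails, the densities $z^Q_\tau$ are not uniformly integrable. In particular $\tau>0$.

**Lemma 4.3.** *There is a stopping time $\sigma$, with $\sigma<\tau$ almost surely, such that $\{z^Q_\sigma:Q\in\mathcal Q\}$ is not uniformly integrable.*

*Proof.* Let $(\tau_n)$ announce $\tau$. As in the proof of Theorem 3.1, there are $\theta>0$ and a finite $\mathcal F_\tau$-measurable $N$ with $\sup_{Q\in\mathcal Q}Q(N\ge k)\ge\theta$ for all $k$. Put

$$w_n:=\lim_k\pi_{\tau_n}(1_{\{N\ge k\}}),\qquad\Gamma_0:=\{w_n>\theta/2\text{ for all }n\}.$$

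Suppose first that $R(\Gamma_0)=0$, and let $\sigma$ be the first $\tau_n$ with $w_n\le\theta/2$. The variables $\pi_\sigma(1_{\{N\ge k\}})$ decrease to a limit which is at most $\theta/2$, whereas $\sup_QE_Q[\pi_\sigma(1_{\{N\ge k\}})]\ge\theta$ for all $k$. This excludes uniform integrability on $\mathcal F_\sigma$.

From now on let $R(\Gamma_0)>0$. We construct indices $1=n_1<n_2<\dots$ and measures $Q_i\in\mathcal Q_e$. Given $n_i$, put $\mathcal G_i:=\mathcal F_{\tau_{n_i}}$. Choose $k$ such that $R(N\ge k|\mathcal G_i)\le\theta/8$ outside a set of probability $2^{-i}$. Then choose $Q_i$ with $Q_i(N\ge k|\mathcal G_i)\ge w_{n_i}-\theta/8$. On $\Gamma_0$, outside the exceptional set,

$$E_R\big[(1-z^{Q_i}_\tau/z^{Q_i}_{\tau_{n_i}})^+\,\big|\,\mathcal G_i\big]\ge\theta/4.$$

For large $n_{i+1}$, the ratio $Y_i:=z^{Q_i}_{\tau_{n_{i+1}}}/z^{Q_i}_{\tau_{n_i}}$ therefore satisfies $E_R[(1-Y_i)^+|\mathcal G_i]\ge\theta/8$ on $\Gamma_0$, outside a set of probability $2^{1-i}$. This inequality implies $R(Y_i\le1-\theta/16\,|\,\mathcal G_i)\ge\theta/16$. By the conditional Borel–Cantelli lemma, $Y_i\le1-\theta/16$ infinitely often on $\Gamma_0$.

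Follow $R$ up to $\tau_1$, and follow $Q_i$ between $\tau_{n_i}$ and $\tau_{n_{i+1}}$. This defines a positive continuous local martingale $D$ on $[0,\tau)$. Stopped at any $\tau_n$, it is the density process of a member of $\mathcal Q_e$. Its limit $D_\tau$ is finite, and so it vanishes on $\Gamma_0$.

Let $\Gamma:=\{D_\tau=0\}$ and $M_t:=R(\Gamma^c|\mathcal F_t)$. Fix $c\in(M_0,1)$, let $\rho$ be the first time at which $M$ reaches $c$, and put $K_j:=2^{j+2}/c$. Starting from $\beta_0:=0$, define

$$\alpha_j:=\inf\{t\ge\beta_{j-1}\vee\tau_j:M_t\le K_j^{-2}\}\wedge\tau,$$

$$\beta_j:=\inf\{t\in[\alpha_j,\tau):D_t/D_{\alpha_j}\notin(1/K_j,K_j)\}\wedge\tau .$$

Let $\Delta_j:=D_{\beta_j}/D_{\alpha_j}$, with $\Delta_j:=1$ if $\alpha_j=\tau$. Then $E_R[\Delta_j|\mathcal F_{\alpha_j}]=1$. Say that stage $j$ *fails* if $\beta_j<\tau$ and $\Delta_j=1/K_j$. Let $\sigma$ be the minimum of $\rho$ and the first $\beta_j$ at which a stage fails.

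On $\Gamma^c$ we have $\rho<\tau$. On $\Gamma$ all $\alpha_j$ and $\beta_j$ are smaller than $\tau$, and almost surely some stage fails because $R(\Delta_j=K_j)\le1/K_j$. Hence $\sigma<\tau$ almost surely.

The measures $\tilde Q_n:=\Delta_1\cdots\Delta_n\cdot R$ belong to $\mathcal Q$, by pasting and bounded convergence. They agree with $R$ on $\mathcal F_{\alpha_1}$, so the maximal inequality gives $\tilde Q_n(\alpha_1<\sigma)\ge1-M_0/c$.

Let $j\le n$, and condition under $\tilde Q_n$ on $\mathcal F_{\alpha_j}$, on the set $\{\alpha_j<\sigma\}$. Stage $j$ fails with probability at most $1/K_j$. The event $\{\rho\le\alpha_{j+1}\}$ has probability at most $K_j\cdot K_j^{-2}/c$. These two bounds add up to at most $2^{-j-1}$, and if neither event occurs then $\alpha_{j+1}<\sigma$. Thus

$$\tilde Q_n(\tau_{n+1}<\sigma)\ge\tfrac12(1-M_0/c)>0\quad\text{for all }n.$$

The events $\{\tau_{n+1}<\sigma\}$ belong to $\mathcal F_\sigma$, and their $R$-probabilities tend to zero. ∎

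**Lemma 4.4.** *If $\sigma<\tau$ almost surely, there is an event $B$ with $\pi_\sigma(1_B)=1/2$ almost surely.*

*Proof.* By exhaustion, it is enough to achieve this on a non-null $\mathcal F_\sigma$-measurable subset of any given non-null $A\in\mathcal F_\sigma$. By the minimality of $\tau$, there are $Q\in\mathcal Q$ and $Q'\in\mathcal M\setminus\mathcal Q$ which agree on $\mathcal F_\sigma$ and off $A$. Choose a bounded $h$ with $E_{Q'}[h]>\pi_0(h)$, and put $S:=\pi(h)$.

If $h\le S_\sigma$ on $A$, then $E_{Q'}[h]\le E_Q[S_\sigma]\le S_0$, which is false. So $A\cap\{S_T>S_\sigma+\delta\}$ is non-null for some $\delta>0$.

Under each member of $\mathcal Q_e$, $S$ is a continuous martingale minus an increasing process. In particular it has no upward jumps. Put $\rho_0:=\sigma$ and $\rho_i:=\inf\{t\ge\rho_{i-1}:|S_t-S_{\rho_{i-1}}|\ge\delta\}\wedge T$. For some $i$ the event

$$B_0:=A\cap\{S_{\rho_i}-S_{\rho_{i-1}}=\delta\}$$

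is non-null. The process $(S_{t\wedge\rho_i}-S_{t\wedge\rho_{i-1}})\vee(-\delta)$ is still a supermartingale under each member of $\mathcal Q_e$, because the truncation only reduces the last jump of the increasing part. Hence $p:=\pi_\sigma(1_{B_0})\le1/2$. The set $A':=\{p>0\}\subseteq A$ is non-null.

Let $B$ be the event that $A'$ occurs and that $\pi(1_{B_0})$ reaches the level $2p$ during $[\sigma,T]$. Then $B_0\subseteq B$, and the level is reached without overshoot. Optional stopping gives, for all $Q\in\mathcal Q_e$,

$$Q(B_0|\mathcal F_\sigma)\le2p\,Q(B|\mathcal F_\sigma)\le p.$$

Taking the essential supremum yields $\pi_\sigma(1_B)=1/2$ on $A'$. ∎

*Proof of Theorem 4.1.* Take $\sigma$ and $B$ from Lemmas 4.3 and 4.4. There are $\theta\in(0,1)$ and an $\mathcal F_\sigma$-measurable $N$ with values in $\mathbb N_0$ such that, for each $k$, some $Q\in\mathcal Q$ has $Q(N\ge k)\ge\theta$.

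*Step 1: Binary costs.* For $p,q\in[0,1]$ let

$$\Phi_{p,q}(x,y):=f(qx,py)+f((1-q)x,(1-p)y).$$

This function equals $f(x,y)$ on the axes, and it is strictly larger if $x,y>0$ and $p\ne q$. Subadditivity shows that $\Phi_{p,q}\le\Phi_{p',q'}$ whenever $(p,q)=(a+bp',a+bq')$ with $a,b\ge0$ and $a+b\le1$. This includes the case $p'\le p\le q\le q'$.

Put $q_j:=\frac12+4^{-j-1}$ for $j\ge0$ and $p_j:=\frac12-4^{-j-1}$ for $j\ge1$. Write $g_j:=\Phi_{1/2,q_j}$ and $\bar g_j:=\Phi_{p_j,q_j}$. Choose $p_0<1/2$ close to $1/2$, and a number $w$, such that

$$\theta f(1)+(1-\theta)\bar g_0(1,1)<w<g_0(1,1). \tag{8}$$

The comparison above gives $\bar g_0\ge g_0\ge\bar g_1\ge g_1\ge\dots$; for $g_j\ge\bar g_{j+1}$ take $b=1/2$. We set $g_\infty:=\bar g_\infty:=f$.

*Step 2: A family of markets.* Choose $Q^j\in\mathcal Q_e$ with $p_j\le Q^j(B|\mathcal F_\sigma)\le1/2$. Reweight $Q^j$ on $B$ and on $B^c$ by $\mathcal F_\sigma$-measurable factors to obtain $P^j\approx R$ with $P^j(B|\mathcal F_\sigma)=q_j$. Put

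$$X^j_t:=P^j(B|\mathcal F_{t\vee\sigma})-q_j,\qquad X^\infty:=0,\qquad P^\infty:=Q^\infty:=R.$$

For each $\mathcal F_\sigma$-measurable $J$ with values in $\mathbb N_0\cup\{\infty\}$, the process $X^J$ is a bounded continuous market which vanishes up to $\sigma$. Let $v(J)$ be the infimum of the divergence over its pairs.

For a pair $(Z,Q)$ write $x:=Z_\sigma$ and $y:=z^Q_\sigma$, and call $E_R[f(Z_T,z^Q_T)|\mathcal F_\sigma]$ its conditional cost. We use two facts.

(i) *The conditional cost is at least $g_J(x,y)$.* On $\{J=j\}$ with $j<\infty$ we have $E_R[Z_T1_B|\mathcal F_\sigma]\le q_jx$ and $E_R[Z_T1_{B^c}|\mathcal F_\sigma]\le(1-q_j)x$, with equality if $f'(\infty)=\infty$. Since $Q(B|\mathcal F_\sigma)\le1/2$, Jensen's inequality and Step 1 give the claim. On $\{J=\infty\}$ it follows directly from Jensen's inequality.

(ii) *Let $A\in\mathcal F_\sigma$ contain $\{J'\ne J\}$. Continuing on $A$ after $\sigma$ with $(P^{J'},Q^{J'})$ gives a pair for $X^{J'}$ whose conditional cost on $A$ is at most $\bar g_{J'}(x,y)$.* This follows from time consistency and Step 1. Since prices are constant up to $\sigma$, we may also redistribute the mass of $x$ within $A$ beforehand.

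In particular, $J'\ge J$ implies $v(J')\le v(J)$.

*Step 3: Constants.* Consider $x,y\ge0$ with $E_R[y]=1$ and $E_R[x]\le1$, where $E_R[x]=1$ if $f'(\infty)=\infty$. There is $\kappa>0$ such that, for all such $x,y$ and every event $A$,

$$E_R[x\wedge y;A^c]\le2\kappa\quad\Longrightarrow\quad E_R[g_0(x,y);A]+E_R[f(x,y);A^c]>w. \tag{9}$$

To see this, apply Jensen's inequality on the three sets $A$, $A^c\cap\{x\le y\}$ and $A^c\cap\{x>y\}$. In terms of the masses $(x_i,y_i)$ of these sets, we get the lower bound $g_0(x_0,y_0)+f(x_1,y_1)+f(x_2,y_2)$, where $x_1,y_2\le2\kappa$. If $x_1=y_2=0$, this bound is at least $g_0(1,1)$, because $f=g_0$ on the axes. Compactness, lower semicontinuity and (8) now give (9) for small $\kappa$.

Interpret $g_{n+1}-f$ as zero on the axes. By homogeneity, for every $\varepsilon>0$ there is $C$ with $x\wedge y\le\varepsilon(x+y)+C(g_{n+1}-f)(x,y)$. Hence there are $\varepsilon_n>0$, not depending on $x$, $y$ or $A$, such that

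$$E_R[(g_{n+1}-f)(x,y);A]\le2\varepsilon_n\quad\Longrightarrow\quad E_R[x\wedge y;A]\le\kappa2^{-n-1}. \tag{10}$$

*Step 4: The market.* We choose $0=k_0<k_1<\dots$ inductively and write $I_j:=\{k_j\le N<k_{j+1}\}$. Given $k_0,\dots,k_n$ and $k>k_n$, let $J_{n,k}$ equal $j$ on $I_j$ for $j<n$, equal $n$ on $\{k_n\le N<k\}$, and equal $\infty$ on $\{N\ge k\}$.

By Step 2, $v(J_{n,k})$ increases in $k$ to a limit $v_n$, and $v_n\le v_{n-1}$ for $n\ge1$. Using a pair with $x=y$ which gives mass at least $\theta$ to $\{N\ge k\}$, we see from (8) that $v_0<w$. Choose $k_{n+1}$ such that $J_n:=J_{n,k_{n+1}}$ satisfies $v(J_n)>v_n-\varepsilon_n$. Finally let $J:=j$ on $I_j$ for all $j$. We claim that

$$v(J)\le v_n\quad\text{for all }n. \tag{11}$$

For $l>n$ take a pair for $X^{J_l}$ with divergence at most $v_n+1/l$. There is a second such pair with $x=y$, with mass at least $\theta$ on $A:=\{N\ge k_{l+1}\}$, and with divergence at most $\bar g_0(1,1)$. Mix the two with weights $1-\alpha$ and $\alpha$.

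The masses $\bar x,\bar y$ of the mixture on $A$ lie in $[\alpha\theta,1]$, and its cost on $A$ is at least $f(\bar x,\bar y)$. Replace $x$ on $A$ by $y\bar x/\bar y$ and apply (ii). We obtain a pair for $X^J$ whose cost on $A$ is at most $\bar g_{l+1}(\bar x,\bar y)$. Since $\bar g_l\to f$ uniformly on $[\alpha\theta,1]^2$, letting $l\to\infty$ and then $\alpha\to0$ proves (11).

*Step 5: Non-existence.* Suppose that $Z$ is a robust $f$-projection for $X^J$. Choose $l\ge1$ with $E_R[x;N\ge k_{l+1}]\le\kappa$. By (11) there is $Q\in\mathcal Q$ such that $f(Z|Q)<w$ and $f(Z|Q)\le v_n+\varepsilon_n$ for all $n<l$.

For $n<l$, apply (ii) on $\{N\ge k_{n+1}\}$ with $J'=J_n$. Together with (i) this gives

$$v_n-\varepsilon_n<v(J_n)\le f(Z|Q)-E_R[(g_{n+1}-f)(x,y);I_{n+1}].$$

By (10), $E_R[x\wedge y;I_{n+1}]\le\kappa2^{-n-1}$ for $n<l$. Therefore $E_R[x\wedge y;I_0^c]\le2\kappa$. Now (i) and (9) imply $f(Z|Q)>w$, a contradiction. ∎

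For example, on the filtration of a Brownian motion $W$, Theorem 4.1 applies to the class of all models in $\mathcal M$ under which $W$ is a local submartingale.

Time consistency was not needed in Theorem 3.1. We conclude by showing that it cannot be dropped from Theorem 4.1.

**Proposition 4.5.** *On the filtration of a Brownian motion $W$ there is a class $\mathcal Q$ which satisfies Assumption 2.1 and violates Condition* (C), *and for which every market has a minimizing pair whenever $f'(\infty)=\infty$.*

*Proof.* Let $t_n$ increase strictly to $T$. For $n\ge1$ choose $A_n\in\sigma(W_{t_{n+1}}-W_{t_n})$ with $R(A_n)=2^{-n}$. Put $R_0:=R$ and $R_n:=R(\,\cdot\,|A_n)$, and let $\mathcal Q$ consist of all countable mixtures $\sum_{n\ge0}a_nR_n$.

For $t<T$, all but finitely many $R_n$ agree with $R$ on $\mathcal F_t$. Given a sequence in $\mathcal Q$, pass to a subsequence along which each weight converges, and add the missing weight to $a_0$. The subsequence then converges to a member of $\mathcal Q$, in variation on every $\mathcal F_t$ with $t<T$. In particular $\mathcal Q$ is closed.

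The class is not uniformly integrable, since $R_n(A_n)=1$. Almost surely only finitely many $A_n$ occur, so each density from $\mathcal Q$ takes only countably many values. Saturation at $\tau$ would require the density $\exp(W_T-W_\tau-(T-\tau)/2)$ to be of this kind, and this forces $\tau=T$. Thus (C) fails.

Let $X$ be a market; it is necessarily continuous. We may assume that the infimum $v$ of the divergence is finite. Take a minimizing sequence $(P_n,Q_n)$ such that $Q_n$ converges to some $Q_0\in\mathcal Q$ as above. On $\mathcal F_{t_k}$ the densities of the $Q_n$ are uniformly bounded. Since $f'(\infty)=\infty$, those of the $P_n$ are uniformly integrable.

Along a diagonal subsequence, the $P_n$ converge weakly on each $\mathcal F_{t_k}$ to consistent measures $P^{(k)}$. By Jensen's inequality and the weak lower semicontinuity of the divergence [7, Lemma 2.7], $P^{(k)}$ has divergence at most $v$ from $Q_0$ on $\mathcal F_{t_k}$. The densities $dP^{(k)}/dQ_0$ therefore form a uniformly integrable $Q_0$-martingale. Its limit defines a probability measure $P_0$, and $f(P_0|Q_0)\le v$ by Fatou's lemma.

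If $\rho$ is a stopping time for which $X^\rho$ is bounded, then $E_{P_0}[X_{\rho\wedge t_k}]=X_0$ for all $k$. By continuity $E_{P_0}[X_\rho]=X_0$. Hence $P_0\in\mathcal P(X)$, and $(P_0,Q_0)$ is a minimizing pair. ∎
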